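# Learning Sparse Polynomials from Noiseless, Finite-Precision Gaussian Examples Is as Hard as Learning Sparse Parities with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klivans and Kothari showed that sparse polynomials are hard to learn on the Gaussian distribution when the labels are adversarial, assuming that learning sparse parities with noise (SLPN) is hard. We remove the label noise. We reduce SLPN to learning an $s$-sparse polynomial in $n$ variables from Gaussian examples labeled by its true values, truncated to $b$ binary digits. The precision $b$ may be as large as $n^{O(1)}s^{1-\delta}$ for any fixed $\delta>0$, and the hypothesis may have any representation. A polynomial time learner of this kind would learn DNF formulas on the uniform distribution in polynomial time. If $k$-SLPN requires time $n^{\Omega(k)}$, then no learner of this kind handles degree $d$ in time $\mathsf{poly}(n,s)\cdot 2^{o(d)}$. The algorithm of Andoni, Panigrahy, Valiant and Zhang therefore cannot be made subexponential in the degree.

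We also prove a converse for polynomials with downward closed support, a class that contains our hard instances. For this class, noiseless learning at the above precision, agnostic learning and SLPN are either all solvable in polynomial time or none of them is.

**Keywords and phrases** sparse polynomials, Gaussian space, distribution-specific hardness, realizable learning, parities with noise

## 1 Introduction

Learning a polynomial with few monomials from random evaluations is a basic regression problem. On the Boolean hypercube it contains the problem of learning juntas. Over the reals it appears to be much easier. Andoni, Panigrahy, Valiant and Zhang [3] learn $s$-sparse polynomials of degree $d$ on the Gaussian distribution, even under additive random noise. Their running time is polynomial in $n$, $s$, $1/\epsilon$ and a quantity $C_d$ that depends only on the degree. In their analysis $C_d$ grows at least exponentially.

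Klivans and Kothari [13] showed that no such algorithm tolerates adversarial noise, unless noisy parities are easier than believed. The difficulty of their instances lies entirely in the noise. The target is a single monomial, and a noiseless monomial can be learned in time $\mathsf{poly}(n,d)$ [2]. This leaves open the noiseless case of their Question 2.

▶ **Question 1.** *Can $s$-sparse polynomials of degree $d$ be learned from noiseless Gaussian examples in time $\mathsf{poly}(n,s,d,1/\epsilon)$?*

We give a negative answer, under the assumption used in [13], for every learner that reads at most $n^{O(1)}s^{1-\delta}$ digits of each label.

### 1.1 Learning Sparse Parities With Noise

In $k$-SLPN with bias $\beta$, the learner receives pairs $(z,\lambda)$ with $z$ uniform in $\{-1,1\}^n$ and $\lambda\in\{-1,1\}$. They satisfy
$$\mathbb E[\lambda\mid z]=\beta'\prod_{i\in S}z_i$$
for an unknown set $S$ of size $k$ and an unknown $\beta'\ge\beta$. The goal is to find $S$ with probability $2/3$. The known algorithms, such as that of Valiant [19], take time $n^{\Theta(k)}$. We use the following form of the assumption of [13].

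▶ **Assumption 1.** *There are constants $\beta,c_0\in(0,1)$ such that, for every efficiently computable $k=k(n)$ with $\omega(1)\le k\le\log n$, no algorithm solves $k$-SLPN with bias $\beta$ in time $n^{c_0k}$ for all large $n$.*

We say that *SLPN is easy* if it can be solved in time $\mathsf{poly}(n,2^k,1/\beta)$. This is much stronger than the failure of Assumption 1. By the reductions of Feldman, Gopalan, Khot and Ponnuswami [10], it would give polynomial time algorithms for learning DNF formulas and $O(\log n)$-juntas from uniform random examples.

### 1.2 Our Results

Targets satisfy $\mathbb E[f^2]\le1$, and the error of a hypothesis $h$ is $\mathbb E|h-f|$. A *$b$-bit label* is the value $f(x)$ truncated to $b$ binary digits after the point. The point $x$ is not truncated.

▶ **Theorem 1** (See Corollary 13 for details). *Fix $\delta>0$. Suppose that $s$-sparse polynomials of degree $d$ can be learned to error $10^{-4}$ on the Gaussian distribution in time $\mathsf{poly}(n,s,d)$, from noiseless labels with $n^{O(1)}s^{1-\delta}$ bits. Then SLPN is easy. In particular, DNF formulas can be learned on the uniform distribution in polynomial time.*

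The theorem also applies to labels with additive Gaussian noise, as in [3], even of standard deviation $2^{-n^{O(1)}s^{1-\delta}}$. For the signs of sparse polynomials, the same conclusion holds in the ordinary noiseless PAC model, where label precision plays no role (Corollary 15).

Our second result shows that hardness begins as soon as the degree is superlogarithmic.

▶ **Theorem 2** (See Corollary 14 for details). *Suppose Assumption 1 holds. Fix an integer $a\ge1$ and let $\omega(\log n)\le d\le\log^2n/\log\log n$. Learning $n^{a+1}$-sparse polynomials of degree $d$ to error $10^{-4}$ from noiseless $n^a$-bit labels takes time $2^{\Omega(d)}$.*

The monomials of our hard polynomials lie in a *lower set*, meaning a set of monomials closed under taking divisors. These polynomials are sparse in the monomial and Hermite bases simultaneously. They are the standard model in high-dimensional approximation [1], and they can be learned in time $n^{O(\log s)}$. At the largest degree, Theorem 2 gives the lower bound $n^{\Omega(\log s/\log\log n)}$, which nearly matches this.

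For this class we can say exactly when a polynomial time algorithm exists.

▶ **Theorem 3** (See Theorem 17 for details). *For polynomials of norm at most one supported on an unknown lower set of size $s$, the following are equivalent.*

1. *SLPN is easy.*
2. *The class is agnostically learnable on the Gaussian distribution in time $\mathsf{poly}(n,s,1/\epsilon)$.*
3. *For some $\delta>0$, the class is learnable on the Gaussian distribution to error $10^{-4}$ in time $\mathsf{poly}(n,s)$, from noiseless labels with $n^{O(1)}s^{1-\delta}$ bits.*

The bound on the precision is a real restriction. We do not rule out a learner that needs, say, $s^2$ digits of each label, or one that needs exact real labels.

### 1.3 Our Techniques

The Gaussian lift of [13] turns a parity into $\prod_{i\in S}\mathsf{sign}(x_i)$. Replacing each sign by a polynomial $p$ destroys the hardness, because the squared label then correlates with $p(x_i)^2$ for each $i\in S$. The lift also keeps the noise of the parity instance. We deal with these two problems in turn.

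**A smooth lift.** We send each bit to an angle $u_i$ and use the function $\cos(\sum_{i\in S}u_i)$. Its distribution is unchanged by conditioning on all but one of the angles. We show that a noisy parity example can simulate any one harmonic of $\sum_{i\in S}u_i$, with amplitude $\beta2^{-k}$. Mixing harmonics gives the label $\theta\cos(\sum_{i\in S}u_i)+G$, where $G$ is a standard Gaussian and $\theta$ is roughly $\beta2^{-k}$. When the angles are analytic functions of Gaussian coordinates, the cosine is extremely close to a sparse polynomial $P$.

**Manufacturing the noise.** At this point the noise is far larger than the signal. However, a sum of many independent random cosines contains a large Gaussian summand, up to negligible statistical error. We therefore take $f$ to be a sum of many copies of $P$ on random supports, arranged in levels whose weights decrease by factors of two. Once a level looks random, it supplies the noise that makes the level above it look random. The only true noise needed lies below the last level, and truncation hides it.

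The error in approximating the cosine by $P$ can be much larger than $2^{-b}$. This does no harm, because we make the approximation for one term at a time, when that term is already covered by noise.

### 1.4 Related Work

The closest works are [3] and [13]. The lower bound of [13] for halfspaces has since been strengthened under lattice assumptions [9, 18]. Those results also rely on adversarial labels.

Periodic functions of a hidden direction are a known source of hardness in Gaussian space [6]. Gupte, Vafa and Vaikuntanathan [12] treat sparse directions and pass from the torus to Gaussian space, as we do. Song, Zadik and Bruna [17] prove that one cosine neuron is hard to learn under inverse polynomial noise, assuming hardness of lattice problems. They also show that lattice reduction learns it when the noise is exponentially small. Li, Zadik and Zampetakis [14] obtain hardness for networks with one hidden layer and small Gaussian noise. In our result the number of correct digits can be any fixed power of the dimension.

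Noiseless hardness on the Gaussian distribution is known for deeper ReLU networks [7, 8]. These constructions use piecewise linear gadgets that are exactly constant on most of the space, which nonconstant polynomials cannot be.

Several ingredients have precedents. Reductions that turn Bernoulli observations into Gaussian ones appear in [5, 15]. Stretching the randomness of the noise into more pseudorandomness goes back to Blum, Furst, Kearns and Lipton [4]. Extracting a fixed component from a distribution is the splitting technique of [16]. Our converse uses the isolation argument of [10] and the approach to $\ell_1$ regression of Gopalan, Kalai and Klivans [11].

## 2 Preliminaries

We write $\gamma_n$ for the standard Gaussian distribution on $\mathbb R^n$, with $n\ge2$. In one dimension its density is $\phi$ and its distribution function is $\Phi$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities on $\mathbb T^n$ are relative to the uniform probability measure.

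The letter $G$ denotes a standard Gaussian and $U$ a uniform element of $\mathbb T$, each independent of everything else. We use the bound $\Pr[|G|>t]\le e^{-t^2/2}$. For $u\in\mathbb T^n$, let $u(S)=\sum_{i\in S}u_i$. For $x\in\mathbb R^n$, let $x_S$ be the restriction of $x$ to $S$. Distances between distributions are in total variation, and $\log$ has base two.

We describe the reductions with real numbers. All distributions involved are explicit, and carrying polynomially many digits adds negligible statistical error.

**Hermite Analysis on $\mathbb R^n$:** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and let $H_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$ for $\alpha\in\mathbb N^n$. Norms of functions are taken with respect to the Gaussian distribution.

A set $\Lambda\subseteq\mathbb N^n$ is a *lower set* if it is closed under decreasing coordinates. In that case $\{x^\alpha\}_{\alpha\in\Lambda}$ and $\{H_\alpha\}_{\alpha\in\Lambda}$ have the same span, and
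$$\prod_i(\alpha_i+1)\le|\Lambda|\quad\text{for every }\alpha\in\Lambda.\tag{1}$$

▶ **Definition 4.** $\mathcal L(n,s,d)$ is the class of polynomials $f$ on $\mathbb R^n$ of degree at most $d$, with $\|f\|_2\le1$, whose exponent vectors lie in some lower set of size at most $s$. By (1) the degree is always below $s$, and we write $\mathcal L(n,s)=\mathcal L(n,s,s)$.

Every member of $\mathcal L(n,s,d)$ is $s$-sparse, so lower bounds for this class apply to sparse polynomials.

▶ **Definition 5** (Learning). Let $[y]_b=2^{-b}\lfloor2^by\rfloor$. An algorithm learns a class *from $b$-bit labels* to error $\epsilon$ if, for every $f$ in the class, given examples $(x,[f(x)]_b)$ with $x\sim\gamma_n$, it outputs with probability at least $2/3$ a hypothesis $h$ with $\|h-f\|_1\le\epsilon$.

It learns the class *agnostically* if, given examples $(x,y)$ with $x\sim\gamma_n$ and $\mathbb E|y|<\infty$, it outputs with probability at least $2/3$ a hypothesis with $\mathbb E|y-h(x)|\le\inf_f\mathbb E|y-f(x)|+\epsilon$. Running times include the time to evaluate $h$.

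## 3 Hardness of Learning Sparse Polynomials Without Noise

Throughout this section we fix $n$, $k\ge1$, $\beta\in(0,1]$ and an integer $\ell\ge\max(k,2)$, which controls the statistical error. Set
$$\theta=\frac{\beta\,2^{-k}}{12\sqrt\ell},\qquad N=\left\lceil\frac{7000\,\ell^3\,4^k}{\beta^2}\right\rceil .$$
A pair $(z,\lambda)$ is *planted* if it is a $k$-SLPN example with set $S$ and bias exactly $\beta$. It is *null* if $z$ and $\lambda$ are uniform and independent. None of the procedures below knows $S$ or knows which case holds.

We need the following approximation, proved in Appendix A.

▶ **Lemma 6** (A sparse polynomial wave). *There is an absolute constant $C\ge e$ for which the following objects exist and can be computed efficiently:*

- *a map $\Theta:\mathbb R\to\mathbb T$ such that $\Theta(G)$ has a density $D\le1+1/n$;*
- *a lower set $\Lambda\subseteq\mathbb N^k$ with $|\Lambda|\le(C\ell/k)^{2k}$;*
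- *a symmetric polynomial $P$ with exponents in $\Lambda$ such that $\|P\|_2\le1$ and*
$$\Big\|P-\cos\Big(\sum_{i=1}^k\Theta(x_i)\Big)\Big\|_2\le e^{-\ell}.$$

*If $\ell\ge k\ln n$, then $P$ can be taken to have degree at most $14\ell$.*

### 3.1 A Smooth Gaussian Lift

We first turn a parity into one harmonic of the angle $u(S)$.

▶ **Lemma 7.** *Given an integer $r\ge1$, a sign $\xi$ and one pair $(z,\lambda)$, we can generate $u\in\mathbb T^n$ whose density is $1+\xi\beta2^{-k}\cos(r\,u(S))$ in the planted case and $1$ in the null case.*

**Proof.** Draw $v\in\mathbb T$ with density $1+\xi\lambda\cos(kv)$. Then draw the $u_i$ independently, with densities $1+z_i\cos(ru_i+v)$. The density of $u$ is
$$\mathbb E_{z,\lambda}\,\mathbb E_U\Big[(1+\xi\lambda\cos kU)\prod_{i=1}^n\big(1+z_i\cos(ru_i+U)\big)\Big].$$
In the null case this equals $1$. In the planted case it equals
$$1+\xi\beta\,\mathbb E_U\Big[\cos(kU)\prod_{i\in S}\cos(ru_i+U)\Big].$$
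Expand the last product as $2^{-k}\sum_{\sigma\in\{-1,1\}^S}\exp\big(\mathrm i\sum_{i\in S}\sigma_i(ru_i+U)\big)$. Only the two constant sign vectors have frequency $\pm k$ in $U$. Together they contribute $2^{-k}\cos(r\,u(S))$ to the expectation. ◀

Next we mix harmonics to obtain a real label with Gaussian noise. We draw the label first and the point second.

▶ **Lemma 8.** *From one pair $(z,\lambda)$ we can generate $(u,y)\in\mathbb T^n\times\mathbb R$ with the following law.*

- *In the planted case it is within distance $e^{-\ell}$ of $(u,\ \theta\cos u(S)+G)$ with $u$ uniform.*
- *In the null case it is exactly $(u,\ \theta\cos U+G)$ with $u$ uniform.*

**Proof.** Write the cosine series
$$\phi(y-\theta\cos t)=q(y)\Big(1+\sum_{r\ge1}a_r(y)\cos rt\Big).$$
Here $q$ is the density of $\theta\cos U+G$. Call $y$ *good* if $|y|\le1+\sqrt{2\ell}$. A draw from $q$ is good with probability at least $1-e^{-\ell}$.

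We claim that $\sum_r|a_r(y)|\le\beta2^{-k}$ for good $y$. Let $\|\cdot\|_A$ be the sum of the absolute values of the Fourier coefficients of a function of $t$. This norm is submultiplicative. We have
$$\phi(y-\theta\cos t)/\phi(y)=\exp\big(\theta y\cos t-\tfrac12\theta^2\cos^2t\big).$$
The exponent has norm at most $\kappa=\theta|y|+\theta^2/2$, and $\kappa\le3\theta\sqrt\ell\le1/4$. The ratio therefore differs from $1$ by at most $e^\kappa-1\le2\kappa$ in norm. In particular its constant coefficient is at least $1/2$. Hence $\sum_r|a_r(y)|\le4\kappa\le12\theta\sqrt\ell=\beta2^{-k}$.

Now draw $y$ from $q$. If $y$ is good, select each $r\ge1$ with probability $2^k|a_r(y)|/\beta$, and apply Lemma 7 with $\xi=\mathsf{sign}(a_r(y))$. If no $r$ is selected, or if $y$ is not good, draw $u$ uniformly.

In the null case $u$ is uniform given $y$. In the planted case, given a good $y$, the density of $u$ is $1+\sum_ra_r(y)\cos(r\,u(S))$. So for good $y$ the joint density is $\phi(y-\theta\cos u(S))$, which is the desired density. Both laws have $y$-marginal $q$, so their distance is at most $e^{-\ell}$. ◀

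▶ **Lemma 9** (Smooth Gaussian lift). *From $3\ell$ pairs $(z,\lambda)$ we can generate $(x,y)\in\mathbb R^n\times\mathbb R$ whose law is within distance $5\ell e^{-\ell}$ of the following, where $x\sim\gamma_n$:*
$$(x,\ \theta P(x_S)+G)\ \text{ in the planted case},\qquad(x,\ \theta\cos U+G)\ \text{ in the null case}.$$

**Proof.** Apply Lemma 8 to each pair. At a cost of $3\ell e^{-\ell}$ we may assume that the outputs have the ideal law. Accept each output $(u,y)$ with probability $(1+1/n)^{-n}\prod_iD(u_i)$. Each is accepted with probability at least $1/e$, so all are rejected with probability at most $e^{-\ell}$.

Take the first accepted output. Draw each $x_i$ from $\gamma_1$ conditioned on $\Theta(x_i)=u_i$. The accepted $u$ has density $\prod_iD(u_i)$, so $x\sim\gamma_n$. Neither step looks at $y$. Thus $y$ is independent of $x$ in the null case, and
$$y=\theta\cos\Big(\sum_{i\in S}\Theta(x_i)\Big)+G$$
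in the planted case.

Two Gaussians of unit variance are at distance at most the difference of their means. By Lemma 6, replacing the cosine by $P(x_S)$ therefore costs at most $e^{-\ell}$. ◀

### 3.2 Removing the Noise

▶ **Lemma 10** (A Gaussian summand). *There is an efficiently samplable random variable $W$, independent of $G$, such that $\sum_{j=1}^N\cos U_j$ is within distance $2Ne^{-\ell}$ of $(2/\theta)G+W$.*

**Proof.** Let $\tau=(2\ell)^{-1/2}$, and let $\Gamma$ be the law of $\tau G$ conditioned on $[-1,1]$. It is within distance $e^{-\ell}$ of $\tau G$, and its density is at most $1/(2\tau)$. The density of $\cos U$ is at least $1/\pi$ on $[-1,1]$. Hence the law of $\cos U$ is a mixture $p\Gamma+(1-p)\Gamma'$, with $p=\tau/2$ and an explicit distribution $\Gamma'$.

Generate the $N$ summands through this mixture, and let $J=\lceil pN/2\rceil$. By the Chernoff bound, at least $J$ of them come from $\Gamma$, except with probability $e^{-pN/8}\le e^{-\ell}$. Condition on this event.

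The first $J$ such summands are independent draws from $\Gamma$, and they are independent of the sum of the others. At a cost of $Je^{-\ell}$, replace them by untruncated Gaussians. Their sum has variance
$$J\tau^2\ \ge\ \frac{N}{12\,\ell^{3/2}}\ \ge\ \frac{576\,\ell\,4^k}{\beta^2}\ =\ \frac4{\theta^2}.$$
Let $W$ be the sum of the other summands and an independent Gaussian carrying the excess variance. ◀

We can now define the hard polynomials. Fix an integer $b\ge12$, and put
$$L=b+2\ell,\qquad M=LN.$$
Split the indices $1,\dots,M+N$ into consecutive *levels* $0,1,\dots,L$, each of size $N$. An index $t$ in level $l$ has weight $w_t=2^{-l}/\sqrt N$.

Choose independently uniform $k$-subsets $S_1,\dots,S_M$ of $[n]$, uniform signs $\sigma_1,\dots,\sigma_M$, and a uniform $c\in[0,2^{-b})$. Define
$$f(x)=c+\frac1{20}\sum_{t=1}^Mw_t\sigma_tP(x_{S_t}).\tag{2}$$
The exponents of $f$ lie in a union of $M$ copies of $\Lambda$, which is a lower set of size at most $M|\Lambda|$. Averaged over the signs, the squared norm of the sum in (2) is at most $\sum_tw_t^2\le4/3$. By Markov's inequality, the sum has norm at most $10$ with probability at least $74/75$. Hence
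$$\Pr\big[\|f\|_2\le1\big]\ge74/75.\tag{3}$$

We compare two experiments, each producing $m$ examples with $x\sim\gamma_n$.

- In the *real* experiment, $f$ is drawn once and the labels are $[f(x)]_b$.
- In the *ideal* experiment, $c$ is drawn once and the labels are $[c+V/20]_b$, where $V=\sum_{t=1}^{M+N}w_t\cos U_t$ is drawn afresh for each example.

The ideal labels are independent of the points.

▶ **Lemma 11** (The labels are pseudorandom). *Suppose $e^\ell\ge24\,mMN$. Suppose also that a test running in time $T$ accepts the real experiment with probability at least $1/2$ more than the ideal one. Then $k$-SLPN with bias $\beta$ can be solved in time $\mathsf{poly}(T,m,n,M,|\Lambda|)$.*

**Proof.** For $0\le t\le M$, let $E_t$ be the experiment with labels
$$\Big[\,c+\frac1{20}\Big(\sum_{i\le t}w_i\sigma_iP(x_{S_i})+\sum_{t<i\le M+N}w_i\cos U_i\Big)\Big]_b .$$
The sets, the signs and $c$ are drawn once. The $U_i$ are drawn afresh for each example. Thus $E_0$ is the ideal experiment.

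▶ **Claim 1.** *$E_M$ is within distance $0.01$ of the real experiment.*

**Proof of Claim.** Couple the two experiments by using the same $f$ and the same points. Before truncation, the labels differ only by the contribution of level $L$, whose absolute value is at most $2^{-L}\sqrt N/20$.

Fix all random choices except $c$. Since $c$ is uniform over one step of the grid $2^{-b}\mathbb Z$, a given pair of labels truncates differently with probability at most $2^{b-L}\sqrt N/20$. A union bound over the examples gives $m\,4^{-\ell}\sqrt N/20<0.01$. ◀

▶ **Claim 2.** *For each $t\in[M]$, there is an efficient procedure that maps planted pairs to within distance $3mNe^{-\ell}$ of $E_t$, and null pairs to within the same distance of $E_{t-1}$. In the planted case its output law does not depend on $S$.*

**Proof of Claim.** Apply one random permutation of the coordinates to all the pairs. This makes $S$ uniform, and $S$ will play the role of $S_t$. Draw $c$, all the signs, and $S_1,\dots,S_{t-1}$.

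Let $I$ be the level just after the one containing $t$. Every index in $I$ exceeds $t$ and has weight $w_t/2$. For each example, obtain $(x,y)$ from Lemma 9, draw a fresh $W$ from Lemma 10, and compute
$$Y=\sum_{i<t}w_i\sigma_iP(x_{S_i})+\frac{w_t\sigma_t}{\theta}\,y+\frac{w_t}2\,W+\sum_{i>t,\ i\notin I}w_i\cos U_i.$$
Output $(x,[c+Y/20]_b)$. The first sum can be computed to any precision, because its supports are known.

Su,ppose $(x,y)$ has the ideal planted law of Lemma 9. Then the two middle terms equal
$$w_t\sigma_tP(x_S)+\frac{w_t}2\Big(\frac2\theta\,\sigma_tG+W\Big).$$
By Lemma 10 and the symmetry of $G$, the second summand is within distance $2Ne^{-\ell}$ of $\sum_{i\in I}w_i\cos U_i$. This gives an example from $E_t$.

In the null case $P(x_S)$ is replaced by a fresh $\cos U$, which is symmetric. This gives an example from $E_{t-1}$. In both cases the error per example is at most $(5\ell+2N)e^{-\ell}\le3Ne^{-\ell}$. ◀

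Choose $t\in[M]$ uniformly, apply Claim 2 and run the test. The sum over $t$ telescopes. For every $S$, planted pairs are therefore accepted with probability exceeding that of null pairs by at least
$$\frac{0.49}M-6mNe^{-\ell}\ \ge\ \frac1{5M}.$$

To recover $S$, replace coordinate $i$ of every example by a fresh random bit. The pairs remain planted if $i\notin S$, and they become null if $i\in S$. We can generate null pairs ourselves, so $O(M^2\log n)$ independent runs per coordinate determine $S$ with probability $0.99$.

Finally, suppose the true bias is an unknown $\beta'\ge\beta$. If we knew $\beta'$, we could reduce it to $\beta$ by flipping labels at random. Let $m'$ be the total number of pairs used above, and try every guess for $\beta'$ on a grid of step $1/(10m')$ in $[\beta,1]$. For the closest guess, the input is within distance $1/10$ of the correct one. Among the candidate sets of size $k$, output the one whose parity has the largest correlation with the labels on fresh examples. ◀

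### 3.3 From Pseudorandom Labels to Hardness of Learning

▶ **Theorem 12** (Sparse Parities to Noiseless Sparse Polynomials). *Let $b\ge12$, and let $s$ and $T$ satisfy*
$$s\ \ge\ (b+2\ell)\,N\,(C\ell/k)^{2k},\qquad e^\ell\ \ge\ 48\,Ts^2.\tag{4}$$
*If $\mathcal L(n,s)$ can be learned from $b$-bit labels to error $10^{-4}$ in time $T$, then $k$-SLPN with bias $\beta$ can be solved in time $\mathsf{poly}(T,n,s)$. If $\ell\ge k\ln n$, the same holds with $\mathcal L(n,s,14\ell)$ in place of $\mathcal L(n,s)$.*

**Proof.** We give a test that uses $m=T+1\le2T$ examples. By (4), the hypothesis $e^\ell\ge24mMN$ of Lemma 11 holds. Run the learner on the first $T$ examples, rejecting if it exceeds its time bound. On the last example $(x,y)$, accept if $|h(x)-y|\le1/500$.

In the real experiment, $f$ belongs to the class with probability at least $74/75$, by (3), (4) and Lemma 6. If the learner succeeds, then $|h(x)-f(x)|\le10^{-3}$ with probability at least $0.9$. Truncation changes the label by at most $2^{-12}$. So the test accepts with probability at least $\frac{74}{75}\cdot\frac23\cdot0.9>0.59$.

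In the ideal experiment, acceptance forces $V$ into an interval of length $0.1$ that is independent of $V$. Level $0$ of $V$ is a sum of $N>2\cdot10^5$ independent, identically distributed terms, with total variance $1/2$. By the Berry–Esseen theorem, it falls in any fixed interval of length $0.1$ with probability at most $0.1/\sqrt\pi+0.003<0.06$. The other levels are independent of it, so the same bound holds for $V$.

The advantage of the test exceeds $1/2$, and Lemma 11 applies. ◀

The proof still works if the learner succeeds with probability only $0.65$. It therefore covers learners for labels with additive Gaussian noise of standard deviation at least $2^{-b}$. Indeed, adding that noise to labels with $b+\lceil\log T\rceil+7$ bits simulates $T$ noisy examples to within distance $2^{-7}$.

The conditions in (4) are circular, since $T$ grows with $s$ and $s$ grows with $\ell$. They can be met together because $s$ grows slowly with $\ell$.

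▶ **Corollary 13.** *Fix $a\ge1$ and $\delta\in(0,1)$. Suppose that, for all $n$ and $s$, $\mathcal L(n,s)$ can be learned to error $10^{-4}$ in time $O((ns)^a)$ from labels with $O(n^as^{1-\delta})$ bits. Then SLPN is easy.*

**Proof.** Let $Q=n2^k/\beta\ge4$. For a large constant $A$, set
$$s=\lceil Q^A\rceil,\qquad\ell=\lceil(a+3)A\ln Q\rceil .$$
Then $48Ts^2=O(Q^{a+(a+2)A})$, which is at most $e^\ell$ when $A$ is large.

The function $j\mapsto(C\ell/j)^{2j}$ is increasing for $j\le\ell$, and $k\le\log Q\le\ell$. Hence
$$(C\ell/k)^{2k}\le(C\ell/\log Q)^{2\log Q}=Q^{O(\log A)}.$$
Likewise $\ell$ and $N$ are at most $Q^{O(\log A)}$. We may assume $b\ge12$, since extra digits can be discarded. The right side of the first inequality in (4) is therefore at most $s^{1-\delta}Q^{a+O(\log A)}$. This is at most $s$ once $A$ is large in terms of $a$ and $\delta$. Theorem 12 now solves SLPN in time $\mathsf{poly}(Q)$. ◀

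Members of $\mathcal L(n,s)$ have degree below $s$, so Theorem 1 follows.

▶ **Corollary 14.** *Suppose Assumption 1 holds. Fix an integer $a\ge1$ and an efficiently computable $d=d(n)$ with $\omega(\log n)\le d\le\log^2n/\log\log n$. There is a constant $c_1>0$ such that no algorithm learns $\mathcal L(n,n^{a+1},d)$ from $n^a$-bit labels to error $10^{-4}$ in time $2^{c_1d}$ for all large $n$.*

**Proof.** Let $\beta$ be the constant in Assumption 1. For a small constant $c_2>0$, take
$$k=\lfloor c_2d/\log n\rfloor,\qquad\ell=\lceil k\ln n\rceil .$$
Then $k\to\infty$ and $k\le c_2\log n/\log\log n$. For large $n$ we have $14\ell\le d$, $N=n^{o(1)}$ and $(C\ell/k)^{2k}\le\sqrt n$. So the first inequality in (4) holds with $b=n^a$ and $s=n^{a+1}$. The second holds for large $n$ whenever $T\le n^{k/2}$.

If $T=2^{c_1d}$ with $c_1$ small enough, Theorem 12 solves $k$-SLPN in time $(Tns)^{O(1)}\le n^{c_0k}$. This contradicts Assumption 1. ◀

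▶ **Corollary 15.** *Suppose that the class $\{\mathsf{sign}(f):f\in\mathcal L(n,s)\}$ can be PAC learned on $\gamma_n$ from noiseless examples, to classification error $1/4$, in time $\mathsf{poly}(n,s)$. Then SLPN is easy.*

**Proof.** Use the parameters of Corollary 13 with $b=12$, and assume $T\ge1000$. With the convention $\mathsf{sign}(0)=1$, the numbers $f(x)$ and $[f(x)]_b$ have the same sign. Run the learner on these signs, and accept if its hypothesis errs on at most a third of $1000$ further examples.

By (3) and Hoeffding's inequality, the real experiment is accepted with probability at least $0.65$. In the ideal experiment the signs are independent of the points. By the symmetry of $V$ and the interval bound in the proof of Theorem 12, each sign value has probability at least $0.44$. So the ideal experiment is accepted with probability below $0.01$, and Lemma 11 applies. ◀

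## 4 Learning Sparse Polynomials Using a Parity Learner

Klivans and Kothari showed that finding heavy Hermite coefficients from random examples is at least as hard as finding heavy Fourier coefficients of low degree. We need a reduction in the other direction. By (1), it is enough to search the *hyperbolic cross*
$$\mathcal A_s=\Big\{\alpha\in\mathbb N^n:\prod_i(\alpha_i+1)\le s\Big\}.$$

The following fact is essentially due to [10]. We recall the argument in order to have the exact form that we use.

▶ **Fact 1.** *Suppose SLPN is easy. Let $(z,\lambda)$ be any distribution on $\{-1,1\}^n\times\{-1,1\}$ with $z$ uniform. In time $\mathsf{poly}(n,2^k,1/\rho)$ we can output a list of sets with the following property. Each $S$ with $1\le|S|\le k$ and $|\mathbb E[\lambda\prod_{i\in S}z_i]|\ge\rho$ is in the list with probability at least $1/2$.*

**Proof.** Choose uniform $B\in\mathbb F_2^{t\times n}$ and $c\in\mathbb F_2^t$. For each example, draw a uniform $v\in\mathbb F_2^t$, flip the coordinates of $z$ indicated by $B^{\mathsf T}v$, and multiply $\lambda$ by $(-1)^{c\cdot v}$. This preserves the Fourier coefficient at $S'$ if $B1_{S'}=c$, and sets it to zero otherwise.

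These events are pairwise independent, each of probability $2^{-t}$. So with probability at least $2^{-t-1}$, the set $S$ survives and the other survivors have total squared weight at most $2^{1-t}$. Each example is then within distance $2^{-t/2}$ of a noisy parity example for $S$, up to a global sign.

Take $2^{t/2}$ to be about ten times the running time of the SLPN algorithm. Run that algorithm for both signs and all sizes up to $k$, and repeat the whole process $O(2^t)$ times. ◀

▶ **Lemma 16** (Finding heavy Hermite coefficients). *Suppose SLPN is easy. Given examples $(x,r)$ with $x\sim\gamma_n$ and $r\in[-1,1]$, we can output a list that, with probability $1-\eta$, contains every $\alpha\in\mathcal A_s$ with $|\mathbb E[rH_\alpha(x)]|\ge\rho$. The running time is $\mathsf{poly}(n,s,1/\rho,\log(1/\eta))$.*

**Proof.** We always list $\alpha=0$. For the other indices, we split each Hermite polynomial into bounded pieces of mean zero.

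For $a\ge1$, let $R_{a,0}=\{|h_a|\le1\}$, and let $R_{a,j}=\{2^{j-1}<|h_a|\le2^j\}$ for $j\ge1$. Let $g_{a,j}$ be $h_a\mathbf 1_{R_{a,j}}$ minus its mean. Then $h_a=\sum_jg_{a,j}$ in $L^1$. Since $\|h_a\|_2=1$,
$$\|g_{a,j}\|_\infty\le2^{j+1},\qquad\|g_{a,j}\|_1\le2^{2-j}.$$

Fix a heavy $\alpha\ne0$, and let $S$ be its support, of size $k\le\log s$. For $J\in\mathbb N^S$, put $|J|=\sum_iJ_i$ and
$$e_J=\Big|\mathbb E\Big[r\prod_{i\in S}g_{\alpha_i,J_i}(x_i)\Big]\Big|\ \le\ 4^k2^{-|J|}.$$
We have $\sum_Je_J\ge\rho$, while $\sum_J4^{-k}2^{-|J|/2}\le1$. Hence some $J$ satisfies $e_J\ge\rho\,4^{-k}2^{-|J|/2}$. Comparing the two bounds on $e_J$ gives $2^{|J|/2}\le s^4/\rho$.

Now choose, independently for each $i\in[n]$, a pair $(a_i,j_i)$, taking the value $(a,j)$ with probability $2^{-j-1}/(a(a+1))$. These pairs agree with $(\alpha_i,J_i)$ for all $i\in S$ with probability at least
$$s^{-2}2^{-k-|J|}\ge\rho^2/s^{11}.$$

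Convert each example as follows. Replace $x_i$ by an independent random sign $z_i$ of mean $2^{-j_i-1}g_{a_i,j_i}(x_i)$, or by a uniform sign if $a_i>s$. Replace $r$ by a random sign $\lambda$ of mean $r$. Then $z$ is uniform. When the pairs agree on $S$, the Fourier coefficient at $S$ has absolute value
$$2^{-k-|J|}e_J\ge\rho^4/s^{15}.$$

Apply Fact 1. For each set $S'$ that it returns, list the vector equal to $a_i$ on $S'$ and to zero elsewhere, provided it lies in $\mathcal A_s$. By Bessel's inequality there are at most $1/\rho^2$ heavy indices. Polynomially many repetitions therefore find all of them. ◀

▶ **Theorem 17** (Equivalence). *The following are equivalent.*

1. *SLPN is easy.*
2. *$\mathcal L(n,s)$ is agnostically learnable on $\gamma_n$ in time $\mathsf{poly}(n,s,1/\epsilon)$.*
3. *For some $\delta>0$, $\mathcal L(n,s)$ is learnable to error $10^{-4}$ in time $\mathsf{poly}(n,s)$ from labels with $n^{O(1)}s^{1-\delta}$ bits.*

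**Proof.** To get (3) from (2), run the agnostic learner on $16$-bit labels with $\epsilon=10^{-5}$. Corollary 13 gives (1) from (3). It remains to derive (2) from (1), which we do with the Frank–Wolfe method.

Let $K$ be the convex hull of $\{\pm\sqrt s\,H_\alpha:\alpha\in\mathcal A_s\}$. By (1) and the Cauchy–Schwarz inequality, $K$ contains $\mathcal L(n,s)$. For $\epsilon<1/2$, let
$$\Psi(t)=\sqrt{t^2+\epsilon^2},\qquad F(g)=\mathbb E\,\Psi(y-g(x)).$$
Note that $|t|\le\Psi(t)\le|t|+\epsilon$, that $|\Psi'|\le1$, and that $0\le\Psi''\le1/\epsilon$.

Start from $g=0$. At each step, apply Lemma 16 with $r=\Psi'(y-g(x))$ and $\rho=\epsilon/(2\sqrt s)$. Estimate each listed coefficient to within $\rho/2$. This is efficient because $rH_\alpha$ has variance at most one. The estimate of largest absolute value gives a vertex $v$ of $K$ with
$$\mathbb E[rv]\ \ge\ \max_{p\in K}\mathbb E[rp]-\epsilon .$$
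Replace $g$ by $g'=(1-\mu)g+\mu v$, where $\mu=\epsilon^2/(2s)$.

Fix $f\in\mathcal L(n,s)$ and let $\Delta(g)=F(g)-F(f)$. By convexity $\mathbb E[r(f-g)]\ge\Delta(g)$, and so $\mathbb E[r(v-g)]\ge\Delta(g)-\epsilon$. Since $\|v-g\|_2^2\le4s$,
$$\Delta(g')\ \le\ \Delta(g)-\mu\big(\Delta(g)-\epsilon\big)+\frac{2\mu^2s}{\epsilon}\ =\ (1-\mu)\Delta(g)+2\mu\epsilon .$$

Initially $\Delta(0)\le\|f\|_1\le1$. After $\lceil\mu^{-1}\ln(1/\epsilon)\rceil$ steps we have $\Delta(g)\le3\epsilon$, and hence $\mathbb E|y-g|\le\mathbb E|y-f|+4\epsilon$. Rescaling $\epsilon$ and taking a union bound over the steps completes the proof. ◀

Without a parity learner, we can list all of $\mathcal A_s$ in place of using Lemma 16. Since $\sum_{a\ge1}(a+1)^{-2}<1$,
$$|\mathcal A_s|\le s^2\sum_{\alpha\in\mathcal A_s}\prod_i(\alpha_i+1)^{-2}\le s^2(n+1)^{\log s}.$$
This recovers the familiar running time $n^{O(\log s)}\mathsf{poly}(1/\epsilon)$ of regression over the hyperbolic cross [1], which we quoted in Section 1.2.

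## 5 Conclusion and Open Problems

We have shown that, if sparse parities with noise are hard, then a sparse polynomial can generate the noise that conceals it. Sparse polynomials are then hard to learn in Gaussian space even from labels with $n^{O(1)}s^{1-\delta}$ correct digits. For lower sets, the hardness of sparse parities is also necessary for this conclusion.

Our construction uses a new level of monomials for each digit of the label, so it cannot produce more than $s$ digits.

▶ **Question 2.** *Is the problem still hard when the labels have $\mathsf{poly}(s)$ digits for an arbitrary polynomial, or are exact?*

Two further problems remain. One is to extend the converse in Theorem 17 from lower sets to all sparse polynomials. The other is to close the $\log\log n$ gap between the exponents of the upper and lower bounds for $\mathcal L(n,s)$.

## A Approximating the Wave by a Sparse Polynomial

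**Proof of Lemma 6.** Given $\Theta$, let $\psi=e^{\mathrm i\Theta}$ and let $\hat\psi_j=\mathbb E[\psi h_j]$. Given a symmetric lower set $\Lambda$, let $P$ be the orthogonal projection of
$$\cos\Big(\sum_i\Theta(x_i)\Big)=\mathrm{Re}\prod_i\psi(x_i)$$
onto the span of $\{H_\alpha\}_{\alpha\in\Lambda}$. Then $P$ is symmetric and $\|P\|_2\le1$. Its squared error is at most
$$\sum_{\alpha\notin\Lambda}\ \prod_{i=1}^k|\hat\psi_{\alpha_i}|^2.\tag{5}$$
We choose $\Theta$ and $\Lambda$ so that (5) is at most $e^{-2\ell}$.

*Case 1: $\ell\ge k\ln n$.* Let $\Theta(x)=\omega x\bmod2\pi$, where $\omega^2=2\ln(4n)\le6\ln n$. The density of $\Theta(G)$ is
$$D(u)=\sum_{r\in\mathbb Z}e^{-r^2\omega^2/2}e^{\mathrm iru}\ \le\ 1+\frac2{4n-1}\ \le\ 1+\frac1n .$$
The Hermite generating function gives $|\hat\psi_j|^2=e^{-\omega^2}\omega^{2j}/j!$.

Let $\Lambda=\{\alpha:\sum_i\alpha_i\le14\ell\}$. Then (5) is the probability that a Poisson variable $X$ of mean $k\omega^2\le6\ell$ exceeds $14\ell$. This is at most
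$$e^{-14\ell}\,\mathbb E[e^X]\le e^{6(e-1)\ell-14\ell}\le e^{-2\ell}.$$
Moreover $|\Lambda|=\binom{14\ell+k}{k}\le(15e\ell/k)^k$.

*Case 2: $k\le\ell<k\ln n$.* Let $\Theta=2\pi\Phi$, so that $D=1$. The function $\Phi$ is entire, and for real $x$ and $|y|\le1$,
$$|\mathrm{Im}\,\Phi(x+\mathrm iy)|\le\int_0^1\frac{e^{t^2/2}}{\sqrt{2\pi}}\,dt\le1 .$$
Thus $|\psi|\le e^{2\pi}$ on this strip. Cauchy's estimate gives $|\psi^{(r)}|\le e^{2\pi}r!$ on the real line.

For $r\le j$, Gaussian integration by parts gives
$$\hat\psi_j=\sqrt{(j-r)!/j!}\ \,\mathbb E\big[\psi^{(r)}h_{j-r}\big].$$
For $j\ge1$, take $r=\lfloor\sqrt j/4\rfloor$. Using $r!\le r^r$ and $j!/(j-r)!\ge(j/2)^r$, we get
$$|\hat\psi_j|\ \le\ e^{2\pi}(\sqrt2/4)^r\ \le\ C_0\,e^{-\sqrt j/4},\qquad C_0=e^{2\pi+1}.$$
The final bound also holds for $j=0$.

Let $\Lambda=\{\alpha:\sum_i\sqrt{\alpha_i}\le R\}$, and let $Z=\sum_{j\ge0}e^{-\sqrt j/4}$, an absolute constant. Then (5) is at most $(C_0^2Z)^ke^{-R/4}$. Since $k\le\ell$, this is at most $e^{-2\ell}$ for $R=C_1\ell$, with $C_1$ an absolute constant.

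Finally, $\int_0^\infty e^{-t\sqrt x}\,dx=2/t^2$ for $t>0$. Taking $t=k/R$,
$$|\Lambda|\ \le\ e^k\Big(\sum_{j\ge0}e^{-k\sqrt j/R}\Big)^k\ \le\ e^k\Big(1+\frac{2R^2}{k^2}\Big)^k\ \le\ (C\ell/k)^{2k}$$
for a large enough absolute constant $C$. ◀
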